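# Causal Survival Analysis with Clustered Interference and Unbounded Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The available nonparametric theory for policy effects on a censored survival time under clustered interference requires bounded cluster sizes and positivity for the treatment vector of a whole cluster. In this paper, these requirements are replaced by unit-level positivity and a condition on treatment interactions that is automatic in bounded clusters. The interference network need not be observed, and treatments may be dependent. With interactions of order $d$, the proposed cross-fitting estimators are asymptotically normal at the parametric rate provided the cluster size has $2d$ finite moments, and this moment condition is necessary. For $m$ clusters of growing size $n$, the minimax error is determined jointly in $m$, $n$ and the nuisance errors. With interactions of all orders, an integral test decides whether clusters of size $m^{o(1)}$ or only of size $O(\log m)$ can be accommodated.

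## 1 Introduction

Observational studies of vaccines often involve confounding, right censoring and interference at once. A common simplification is that units affect one another only within clusters, such as households or villages (Hudgens and Halloran, 2008). Effects are then defined by comparing policies for allocating treatment within a cluster (Tchetgen Tchetgen and VanderWeele, 2012; Park and Kang, 2022; Lee, Zeng and Hudgens, 2025).

For censored outcomes, Lee et al. (2024) proposed nonparametric cross-fitting (NCF) estimators for a general class of policies. Their Theorem 1 gives consistency, asymptotic normality and a consistent variance estimator. It assumes bounded cluster sizes, and it divides by the probability of the entire treatment vector, which must be bounded below. Both conditions remain in use in recent work (e.g., Dal Torrione et al., 2026).

These conditions matter in practice. The cholera study of Lee et al. (2024) has clusters of up to 239 people, and some allocation in such a cluster has probability at most $2^{-239}$. Nor can the bound on the cluster size $N$ simply be deleted. Suppose treatments and event indicators are independent fair coins, there is no censoring, and the policy treats each unit with probability $\alpha$. The NCF estimating function then has variance
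$$E\big[\{1+(2\alpha-1)^2\}^N/(4N)\big].$$
The negative binomial distribution that Lee et al. use to imitate their cluster sizes has tail ratio $0.9177$. At $\alpha=0.3$ the variance is therefore infinite, because $1.16\times0.9177>1$.

Without censoring, exponentially large weights have been avoided by restricting interactions between treatments. Swaminathan et al. (2017) considered additive rewards. Cortez-Rodriguez et al. (2023) and Loomba and Eckles (2026) considered structured interactions in experiments with independent assignments. Closest to the present setting, Zhang and Imai (2023) gave doubly robust estimators for additive clustered interference, and discussed polynomial extensions, under conditionally independent treatments. Sengupta et al. (2025) allowed dependent treatments by balancing a specified low-rank outcome structure. To the author's knowledge, it has not been determined how large clusters may be when treatments are dependent, nuisance functions are estimated, or interactions of every order are present.

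In this paper, Theorem 1 of Lee et al. (2024) is extended to unbounded clusters, and the extension is shown to be sharp. Theorem 1 below retains all three conclusions under a moment condition on $N$, with an estimator that reduces to theirs in bounded clusters. Theorem 2 allows clusters to grow with the sample and interactions to have unbounded order. Theorem 3 gives matching lower bounds.

Several ingredients are borrowed. Extrapolation along a rollout is due to Cortez et al. (2022). Here no rollout takes place, and its derivatives are recovered from observational data. Continuing a truncated series by a conformal map is classical (see Costin and Dunne, 2022). The lower bounds use the framework of Balakrishnan et al. (2023) and random-sign mixtures as in Robins et al. (2009).

## 2 Causal estimands with clustered interference

### 2.1 Data structure

There are $m$ independent and identically distributed clusters, and the cluster index is usually suppressed. A cluster has $N$ units, covariates $X$ (which include $N$), and treatments $A\in\{0,1\}^N$. Unit $j$ has potential event times $T_j(a)$, event time $T_j$ and censoring time $C_j$. Along with $(A,X)$, one observes $Y_j=\min(T_j,C_j)$ and $\Delta_j=1(T_j\le C_j)$. Dependence among the event and censoring times of different units is unrestricted.

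Dependence on $X$ is left implicit. Write
$$H(a)=\mathrm{pr}(A=a\mid X),\qquad \pi_l(a)=\mathrm{pr}(A_l=1\mid A_{-l}=a_{-l},X),\qquad \bar a=N^{-1}\sum_l a_l.$$
Let $E_H$ and $\|\cdot\|_H$ be the expectation and $L_2$ norm under $H$. Given $(A,X)$, let $\lambda_j$ and $S_j^T$ be the hazard and survival functions of $T_j$, and let $S_j^C(t)=\mathrm{pr}(C_j\ge t\mid A,X)$.

### 2.2 Target causal estimands

Let $\mathcal R$ be a bounded transformation that is constant after a finite time $\tau$, such as $1(t\le\tau)$ or $\min(t,\tau)$. Put $g_j(a)=E\{\mathcal R(T_j(a))\mid X\}$ and $\langle v,f\rangle=\sum_a v(a)f(a)$. As in Lee et al. (2024), the estimand is
$$\Psi=E\Big\{N^{-1}\sum_{j=1}^N\langle w_j,g_j\rangle\Big\}.$$
Taking $w_j=Q$, a distribution on allocations, gives the mean outcome under policy $Q$. Other choices give direct, spillover and overall effects, all with $\|w_j\|_1=\sum_a|w_j(a)|\le2$. The Type B policy treats units independently with probability $\alpha$.

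The weights may depend on $H$. In that case $\phi_j(A;\cdot)$ denotes the conditional influence function of $w_j$, as in condition (C1) of Lee et al. (2024). It satisfies $E_H\phi_j=0$, and it vanishes for a known policy.

### 2.3 Example interference structures

Fix a sequence $1=\omega_0\le\omega_1\le\cdots\le\infty$. For a function $f$ on $\{0,1\}^N$, define
$$\|f\|_\omega=\min\Big\{\sum_{D}\omega_{|D|}\|f_D\|_\infty:\ f=\sum_{D\subseteq\{1,\dots,N\}}f_D,\ \ f_D\text{ depends only on }a_D\Big\},$$
with $\infty\cdot0=0$. Such norms are standard for interactions in statistical mechanics (Israel, 1979). Three kinds of sequence are considered.

* **Order $d$:** $\omega_s=1$ for $s\le d$, and $\omega_s=\infty$ otherwise, where $1\le d\le\infty$. The case $d=\infty$ leaves interference unrestricted.
* **Exponential:** $\omega_s=e^{\gamma s}$ for some $\gamma>0$.
* **Regular:** $\omega_s=e^{\Gamma(s)}$, where $\Gamma(0)=0$ and, on $(0,\infty)$, $\Gamma$ is positive, $\Gamma(x)/x$ is nonincreasing, and $\Gamma(x)/x^{c_\Gamma}$ is nondecreasing for some $c_\Gamma>0$. Exponential sequences are regular.

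The bound on $N$ will be replaced by a bound on $\|g_j\|_\omega$.

*Example 1 (Bounded clusters).* If $N\le n_{\max}$ and $\omega$ has order $n_{\max}$, then $\|g_j\|_\omega\le\|\mathcal R\|_\infty$, whatever the form of interference.

*Example 2 (Unobserved contacts).* Suppose $T_j(a)$ depends only on the treatments in an unobserved random set $\mathcal D_j$. Taking $f_D(a)=E\{\mathcal R(T_j(a))1(\mathcal D_j=D)\mid X\}$ gives
$$\|g_j\|_\omega\le\|\mathcal R\|_\infty E(\omega_{|\mathcal D_j|}\mid X).$$
Order $d$ thus covers $|\mathcal D_j|\le d$. An exponential sequence covers transmission along a subcritical random contact graph, uniformly in $N$ (Section B).

*Example 3 (Treated proportion).* For an affine function $\ell$, the power $\ell(\bar a)^s$ is an average of products $\ell(a_{l_1})\cdots\ell(a_{l_s})$. Hence
$$\|\ell(\bar a)^s\|_\omega\le\omega_s\max\{|\ell(0)|,|\ell(1)|\}^s.\tag{1}$$
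In particular, an entire function of $\bar a$ has bounded exponential norm, uniformly in $N$.

Policy errors are measured in the dual seminorm $\|v\|_*=\max_D\|v_{[D]}\|_1/\omega_{|D|}$, where $v_{[D]}$ is the marginal of $v$ on the coordinates in $D$. It satisfies $\|v\|_*\le\|v\|_1$, and $|\langle v,f\rangle|\le\|v\|_*\|f\|_\omega$ whenever $\|f\|_\omega<\infty$.

### 2.4 Assumptions and identifiability

**Assumption 1.** For some $\kappa\in(0,1/4]$ and all $j,l,a$:

* (I1) *Consistency:* $T_j=T_j(A)$.
* (I2) *Exchangeability:* $T_j(a)\perp A\mid X$.
* (I3) *Unit-level positivity:* $\kappa\le\pi_l(a)\le1-\kappa$.
* (I4) *Independent censoring:* $C_j\perp T_j\mid A,X$.
* (I5) *Noncensoring positivity:* $S_j^C(\tau)\ge\kappa$.

These conditions identify $g_j(a)=E\{\mathcal R(T_j)\mid A=a,X\}$ through $\lambda_j$. Condition (I3) permits $H(a)$ to be exponentially small. It holds, for example, if treatments are independent given a random effect, with probabilities in $[\kappa,1-\kappa]$.

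## 3 Methods

### 3.1 Weights based on partial rollouts

For a function $v$ on $\{0,1\}^N$, define $L_s$ by
$$L(z;a)=\sum_{J\subseteq\{1,\dots,N\}}z^{|J|}(1-z)^{N-|J|}\frac{v_{[J]}(a_J)}{H(a_J\mid a_{-J})}=\sum_{s\ge0}L_s(a)z^s.$$
Suppose $v$ is a policy and $0\le z\le1$. Then $L(z;\cdot)$ is the likelihood ratio for a rollout in which each unit independently follows $v$ with probability $z$, and otherwise keeps its natural treatment. The NCF weight is $L(1;\cdot)=v/H$.

Only the first few coefficients are used here. For real numbers $b_0,\dots,b_k$, set
$$W[v,H]=\sum_{s\le k}b_sL_s,\qquad V(N)=1+\sum_{s\le k}|b_s|\,\omega_s\binom Ns(6/\kappa^2)^s.$$
When $H$ and $v$ are product distributions and every $b_s=1$, these are the known low-order weights (Swaminathan et al., 2017; Cortez-Rodriguez et al., 2023; Zhang and Imai, 2023).

Let $\mathcal F$ consist of the finite sums $F=\sum_lP_l$ of real polynomials such that
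$$|P_l(z)|\le c_l(|z|+|1-z|)^l\quad\text{for all }z\in\mathbb C,\qquad\sum_l\omega_lc_l\le1.$$
Writing $F_s$ for the coefficient of $z^s$ in $F$, define the extrapolation error
$$\beta=\sup_{F\in\mathcal F}\Big|F(1)-\sum_{s\le k}b_sF_s\Big|.$$
This quantity does not depend on $N$, $H$ or the policy.

**Lemma 1.** Suppose the distributions $H$ and $\hat H$ satisfy (I3), and let $e_H^2=N^{-1}\sum_l\|\hat\pi_l-\pi_l\|_H^2$. Then for every $v$ and every $f$ with $\|f\|_\omega<\infty$,

(a) $|\langle v,f\rangle-E_H(W[v,H]f)|\le\beta\|v\|_1\|f\|_\omega$;

(b) $|W[v,H]|\le V(N)\|v\|_*$;

(c) $\|W[v,\hat H]-W[v,H]\|_H\le V(N)\|v\|_*e_H$.

By (c), only the errors in the unit-level regressions $\pi_l$ affect the weights.

For order $d$, always take $k=d$ and $b_s=1$. Members of $\mathcal F$ have degree at most $d$, so $\beta=0$. Moreover $V(N)\asymp N^d$ for finite $d$, and $V(N)=1+(1+6/\kappa^2)^N$ for $d=\infty$.

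For an exponential sequence, let $\mathcal E_\gamma=\{z:|z|+|1-z|<e^\gamma\}$. Let $\psi$ map the unit disc conformally onto this ellipse, with $\psi(0)=0$ and $\psi'(0)>0$. Put $\varrho=\psi^{-1}(1)\in(0,1)$.

**Lemma 2.** (a) For an exponential sequence, take $b_s=\sum_{i=s}^k\varrho^i[\zeta^i]\psi(\zeta)^s$, where $[\zeta^i]$ extracts a Taylor coefficient. Then $\beta\le\varrho^{k+1}/(1-\varrho)$, and $V(n)\le(Cn/k)^k$ for $1\le k\le n$ and a constant $C$.

(b) For a regular sequence satisfying
$$\int_1^\infty\Gamma(x)^{1/2}x^{-3/2}\,dx=\infty,\tag{2}$$
coefficients can be chosen for each $k$ so that $\beta\to0$ as $k\to\infty$.

### 3.2 Estimating function with right censored outcomes

Let $G_j(t)=E\{\mathcal R(T_j)\mid T_j>t,A,X\}$, which on $[0,\tau]$ is determined by $\lambda_j$. Censoring is handled by the usual augmented outcome (Tsiatis, 2006; Westling et al., 2024),
$$U_j=G_j(0)+\Delta_j1(Y_j\le\tau)\frac{\mathcal R(Y_j)-G_j(Y_j)}{S_j^C(Y_j)}-\int_0^{\min(Y_j,\tau)}\frac{\mathcal R(t)-G_j(t)}{S_j^C(t)}\lambda_j(t)\,dt.$$
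With $W_j=W[w_j,H]$, the proposed estimating function is
$$\varphi=N^{-1}\sum_{j=1}^N\big[\langle w_j+\phi_j(A;\cdot),g_j\rangle+W_j(A)\{U_j-g_j(A)\}\big].$$
Write $\sigma^2=\mathrm{var}(\varphi)$.

### 3.3 Nuisance functions and estimators

Following Chernozhukov et al. (2018), split the clusters into a fixed number of folds, taken to be of equal size. For each fold, estimate $(g_j,\lambda_j,S_j^C,H,w_j,\phi_j)$ from the other folds, and compute $\hat G_j$ from $\hat\lambda_j$. The estimate $\hat g_j$ may equal $\hat G_j(0)$ or be fitted separately. Let $\hat\varphi_i$ be the resulting value of $\varphi$ for cluster $i$, and define
$$\hat\Psi=m^{-1}\sum_i\hat\varphi_i,\qquad\hat\sigma^2=m^{-1}\sum_i(\hat\varphi_i-\hat\Psi)^2.$$

## 4 Theoretical results

### 4.1 Large sample properties

In addition to $e_H$, define the following functions of $X$:
$$\begin{aligned}
e_T^2&=N^{-1}\sum_j\Big\{\|\hat g_j-g_j\|_H^2+\int_0^\tau\|\hat\lambda_j-\lambda_j\|_H^2\,dt\Big\},&
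e_C^2&=N^{-1}\sum_j\int_0^\tau\|\hat S_j^C-S_j^C\|_H^2\,dt,\\
e_w^2&=N^{-1}\sum_j\|\hat w_j-w_j+E_H\hat\phi_j\|_*,&
e_\phi^2&=N^{-1}\sum_jE_H\|\hat\phi_j-\phi_j\|_*^2.
\end{aligned}$$

**Assumption 2.** For a constant $B$ and a weight function $\nu$, the following hold in every fold.

* (U1) *Boundedness:* $\hat H$ and $\hat S_j^C$ satisfy (I3) and (I5). On $[0,\tau]$, $0\le\lambda_j,\hat\lambda_j\le B$. Also $\|\mathcal R\|_\infty,\|w_j\|_1,\|\hat w_j\|_1,\|\phi_j\|_*,\|\hat\phi_j\|_*\le B$.
* (U2) *Interactions:* $\|g_j\|_\omega,\|\hat g_j\|_\omega\le B$.
* (U3) *Convergence rates:* $E\{\nu(N)e_\bullet^2\}=O_P(r_\bullet^2)$ for $\bullet\in\{H,T,C,w,\phi\}$, where the expectation holds the training data fixed.

Section B bounds $e_w$ and $e_\phi$ for the example policies of Lee et al. (2024), with constants free of $N$. Put
$$\bar r=r_H+r_T+r_C+r_w+r_\phi,\qquad\delta_m=r_w^2+r_T(r_H+r_\phi+r_C),\qquad\varepsilon_m=m^{-1/2}+\delta_m.$$

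**Theorem 1.** Let $\omega$ have order $d$, and let Assumptions 1 and 2 hold with $\nu=V$. Suppose $E\{V(N)^2\}<\infty$, which for finite $d$ means
$$E(N^{2d})<\infty.$$
Then the following hold as $m\to\infty$.

(i) *(Consistency)* If $\delta_m=o(1)$, then $\hat\Psi\to\Psi$ in probability.

(ii) *(Asymptotic normality)* If $\bar r=o(1)$ and $\delta_m=o(m^{-1/2})$, then $m^{1/2}(\hat\Psi-\Psi)\to N(0,\sigma^2)$ in distribution.

(iii) *(Variance estimation)* If $\bar r=o(1)$, then $\hat\sigma\to\sigma$ in probability. Thus Wald intervals are asymptotically valid under the conditions of (ii) when $\sigma>0$.

To recover Theorem 1 of Lee et al. (2024), suppose $N\le n_{\max}$, and take $d=n_{\max}$ and $\hat g_j=\hat G_j(0)$. Then (U2) and the moment condition are automatic, $\nu$ is bounded, and $W_j=w_j/H$. For continuous censoring distributions, integration by parts turns $\varphi$ into their estimating function.

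This comparison uses the conventions of their proof (their Section A.4): a bounded time range, bounded $\mathcal R$ and hazards, and $L_2$ norms in time. Their condition (L2) displays $L_1$ norms, but their Cauchy–Schwarz step uses $L_2$. Impossible allocations may also be retained in clusters with $N\le d<\infty$. There it suffices that $H$ and $\hat H$ be bounded below on the supports of $w_j,\hat w_j,\phi_j$, since Lemma 1 is then immediate, up to constants, with $W=v/H$ and $e_H=\|\hat H-H\|_H$.

In the example of Section 1, where the NCF variance is infinite, Theorem 1 applies with every finite $d$.

### 4.2 Growing clusters

The data distribution may now change with $m$, while $B,\kappa,\tau,\omega$ stay fixed. Suppose $N\le n=n_m$. Let $\Lambda_m=\log(1/\varepsilon_m)$ and $k_m=\Lambda_m/\log(n/\Lambda_m)$.

**Theorem 2.** Let Assumptions 1 and 2 hold with $\nu=1$, and let $\varepsilon_m\to0$. Then
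$$\hat\Psi-\Psi=O_P\{\beta+V(n)\varepsilon_m\}.\tag{3}$$
Moreover, the following hold.

(i) For finite order $d$, the error is $O_P(n^d\varepsilon_m)$. If $n^d(m^{-1/2}+\bar r+m^{1/2}\delta_m)=o(\sigma)$, then $m^{1/2}(\hat\Psi-\Psi)/\hat\sigma\to N(0,1)$ in distribution.

(ii) For a regular sequence satisfying (2), suppose $\log n=o(\Lambda_m)$. Then $\hat\Psi$ is consistent when $k\to\infty$ slowly enough.

(iii) For an exponential sequence, suppose $\log n=o(\Lambda_m)$ and $n/\Lambda_m\to\infty$. For every $\varrho_1>\varrho$, a suitable choice of $k$ gives error $O_P(\varrho_1^{k_m})$.

### 4.3 Lower bounds

Consider the risk by time $\tau=1$ under a Type B policy with fixed $\alpha\in[0,1]$, so that $r_w=r_\phi=0$. Let $B\ge6$, and fix the distribution of $N$. For given nuisance estimates $\hat\eta$, let $\mathcal M(\hat\eta)$ contain all distributions satisfying Assumption 1, (U1), (U2), and $E(e_\bullet^2)\le r_\bullet^2$. Define
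$$\mathfrak R_m=\sup_{\hat\eta}\ \inf_{\tilde\Psi}\ \sup_{P\in\mathcal M(\hat\eta)}E_P|\tilde\Psi-\Psi(P)|,$$
where $\tilde\Psi$ is any function of $\hat\eta$ and the $m$ clusters.

**Theorem 3.** Suppose $m^{-1/2}\le r_T\le1$ and $0\le r_H,r_C\le m^{-c_0}$ for some $c_0>0$. In (ii)–(iv), let $N\equiv n\to\infty$.

(i) For finite order $d$, if $E(N^{2d})=\infty$, then $m^{1/2}\mathfrak R_m\to\infty$.

(ii) For finite order $d$,
$$\mathfrak R_m\asymp\min\big[1,\ n^d\{m^{-1/2}+r_T(r_H+r_C)\}\big].$$

(iii) For a regular sequence satisfying (2), $\mathfrak R_m\to0$ if and only if $\log n=o(\log m)$. If (2) fails, there are $c,C>0$ such that $\mathfrak R_m\to0$ when $n\le c\log m$, and $\liminf\mathfrak R_m>0$ when $n\ge C\log m$.

(iv) In the setting of Theorem 2(iii), let $\alpha=1$ and $0<\varrho_1<\varrho$. For every sufficiently small fixed $\kappa$, $\mathfrak R_m\ge\varrho_1^{k_m}$ for all large $m$.

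Part (i) shows that the moment condition in Theorem 1 is necessary, even when the treatment and censoring mechanisms are known. Part (ii) shows that cluster size magnifies nuisance bias by the same factor as sampling error. Part (iv) shows that $\varrho$ is the best constant valid for all $\kappa$.

For $\Gamma(x)=x/\log^{t}(x+e^{2t})$ with $t>0$, condition (2) holds exactly when $t\le2$. By (iii), slightly slower decay of the interactions permits clusters of no larger order than unrestricted interference does.

## 5 Discussion

Several questions remain open. First, the sequence $\omega$ must be specified, and choosing it from the data would be useful. Second, the exponent $2d$ is determined by the least favourable dependence among treatments. Fewer moments may suffice for particular treatment mechanisms, and no claim of efficiency is made for $\sigma^2$. Lastly, for growing clusters with interactions of all orders, the results give rates but no limiting distribution. Finite sample performance has not been examined here.

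# Supplementary Materials

## A Theoretical properties and proofs

Positive constants $c,C$ may change from line to line. They never depend on $m$, $N$, $n$ or $k$.

### A.1 Proof of Lemma 1

(a) Conditioning on $A_{-J}$ gives
$$\mu_J:=E_H\Big\{\frac{v_{[J]}(A_J)}{H(A_J\mid A_{-J})}f(A)\Big\}=\sum_{a'}v(a')\,E_Hf(a'_J,A_{-J}).$$
The polynomial $F(z)=E_H\{L(z;A)f(A)\}$ therefore satisfies $F(1)=\langle v,f\rangle$ and $\sum_sb_sF_s=E_H(W[v,H]f)$.

Suppose $f$ depends only on $a_D$. Then $\mu_J=\mu_{J\cap D}$ and $|\mu_J|\le\|v\|_1\|f\|_\infty$. Summing out the indices outside $D$ gives
$$|F(z)|=\Big|\sum_{J\subseteq D}z^{|J|}(1-z)^{|D|-|J|}\mu_J\Big|\le\|v\|_1\|f\|_\infty(|z|+|1-z|)^{|D|}.$$
For general $f$, apply this to each term of a minimizing decomposition. It follows that $F\in\|v\|_1\|f\|_\omega\,\mathcal F$, which proves (a).

(b) Let $a^I$ be $a$ with the coordinates in $I$ flipped. Expanding $(1-z)^{N-|J|}$ yields
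$$L_s(a)=\sum_{|S|=s}\ \sum_{I\subseteq J\subseteq S}(-1)^{s-|J|}\,v_{[J]}(a_J)\,\frac{H(a^I)}{H(a)}.\tag{S1}$$
By (I3), the odds $o_l(a)=H(a^{\{l\}})/H(a)=1/H(a_l\mid a_{-l})-1$ are at most $1/\kappa$. Flipping one coordinate at a time writes $H(a^I)/H(a)$ as a product of $|I|$ odds, so this ratio is at most $\kappa^{-|I|}$. Each $S$ contains $3^s$ pairs $(I,J)$, and $|v_{[J]}|\le\omega_s\|v\|_*$. Hence $|L_s|\le\binom Ns(3/\kappa)^s\omega_s\|v\|_*$, proving (b).

(c) The same ratio bound gives, for any function $h$,
$$\|h(A^I)\|_H\le\kappa^{-|I|/2}\|h\|_H.\tag{S2}$$
Also $|\hat o_l-o_l|\le\kappa^{-2}|\hat\pi_l-\pi_l|$. Telescope the two products of odds. Each resulting term has $|I|-1$ factors bounded by $1/\kappa$, and one difference evaluated after at most $|I|-1$ flips. By (S2),
$$\Big\|\frac{\hat H(A^I)}{\hat H(A)}-\frac{H(A^I)}{H(A)}\Big\|_H\le\kappa^{-2|I|}\sum_{l\in I}\|\hat\pi_l-\pi_l\|_H.$$
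Finally, Cauchy–Schwarz gives $\sum_{|S|=s}\sum_{l\in S}\|\hat\pi_l-\pi_l\|_H\le\binom Ns s\,e_H$, and $s\le2^s$. Substitution in (S1) proves (c). ∎

### A.2 Proof of Lemma 2

(a) Every $F\in\mathcal F$ is bounded by one on $\mathcal E_\gamma$. Hence the Taylor coefficients of $F\circ\psi$ have modulus at most one. Its Taylor polynomial of degree $k$, evaluated at $\varrho$, equals $\sum_{s\le k}b_sF_s$. Since $F(1)=F(\psi(\varrho))$, the bound on $\beta$ follows.

Next, $|\psi|\le e^\gamma$ gives $|b_s|\le e^{\gamma s}/(1-\varrho)$. The bound on $V$ follows from $\sum_{s\le k}\binom ns\le(en/k)^k$.

(b) Put $x_s=\Gamma^{-1}(s)$ and $\xi_s=(sx_s)^{1/2}$, both increasing in $s$. Writing $x_s^{-1/2}=\frac12\int_{x_s}^\infty x^{-3/2}dx$ and applying Tonelli's theorem gives
$$\int_1^\infty\frac{ds}{\xi_s}=\int_{x_1}^\infty\{\Gamma(x)^{1/2}-1\}x^{-3/2}\,dx.$$
Thus (2) is equivalent to
$$\sum_{s\ge1}1/\xi_s=\infty.\tag{S3}$$

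For $F=\sum_lP_l\in\mathcal F$, consider $\tilde F(u)=F(\sin^2u)$. For complex $u$,
$$|\sin^2u|+|\cos^2u|=\cosh(2\,\mathrm{Im}\,u)\le e^{2(\mathrm{Im}\,u)^2}.$$
For $s,l\ge1$, Cauchy's estimate on a circle of radius $(s/l)^{1/2}$ bounds the $s$th derivative of $P_l(\sin^2u)$ on the real line by $c_le^{2s}(sl)^{s/2}$. The polynomial $P_0$ is constant.

If $l\le x_s$, then $l^{s/2}/\omega_l\le x_s^{s/2}$. If $l=tx_s$ with $t>1$, then $\Gamma(l)\ge st^{c_\Gamma}$, so
$$l^{s/2}/\omega_l\le x_s^{s/2}\big(t^{1/2}e^{-t^{c_\Gamma}}\big)^s\le C^sx_s^{s/2}.$$
Consequently, uniformly over $\mathcal F$,
$$\sup_{\mathbb R}|\tilde F|\le1,\qquad\sup_{\mathbb R}|\tilde F^{(s)}|\le(C\xi_s)^s\quad(s\ge1).\tag{S4}$$
The Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8) gives the following. If $\xi_s$ is increasing and (S3) holds, a smooth function that obeys (S4) and vanishes with all its derivatives at one point is identically zero.

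Let $Z_k$ be the space of real polynomials with $F_0=\dots=F_k=0$, and let $\beta_k=\sup\{|F(1)|:F\in\mathcal F\cap Z_k\}$. Suppose $\beta_k$ does not tend to zero. By (S4) and the Arzelà–Ascoli theorem, a sequence of the corresponding functions $\tilde F$ converges locally uniformly with all derivatives. Its limit obeys (S4), vanishes to all orders at $0$, and is nonzero at $\pi/2$. This is a contradiction, so $\beta_k\to0$.

The set $\mathcal F$ is convex, symmetric and absorbing in the space of real polynomials. By the Hahn–Banach theorem, the functional $F\mapsto F(1)$ on $Z_k$ extends to a linear functional $\Theta$ with $|\Theta|\le\beta_k$ on $\mathcal F$. The difference $F(1)-\Theta(F)$ vanishes on $Z_k$, so it has the form $\sum_{s\le k}b_sF_s$. These coefficients give $\beta\le\beta_k$. ∎

### A.3 Proof of Theorem 1

Hold the training data fixed. Write $V=V(N)$ and $\bar e^2=e_H^2+e_T^2+e_C^2+e_w^2+e_\phi^2$.

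**Lemma 3.** Under Assumption 1, (U1) and (U2), $E\varphi=\Psi$, $|\varphi|+|\hat\varphi|\le CV$, and
$$|E\hat\varphi-\Psi|\le C\beta+CE\big[V\{e_w^2+e_T(e_H+e_\phi+e_C)\}\big].\tag{S5}$$
If $\beta=0$, then also
$$E\{(\hat\varphi-\varphi)^2\mid X\}\le CV^2\min(1,\bar e^2).\tag{S6}$$

*Proof.* The outcomes $U_j,\hat U_j$ are bounded, so the envelope follows from Lemma 1(b). Fix $j$ and omit it.

First consider censoring. Almost everywhere $G'=(G-\mathcal R)\lambda$, and likewise for $\hat G$. Hence $\{S^T(\hat G-G)\}'=S^T(\hat G-\mathcal R)(\hat\lambda-\lambda)$. Since $\hat G(\tau)=G(\tau)$,
$$S^T(t)(\hat G-G)(t)=-\int_t^\tau S^T(\hat G-\mathcal R)(\hat\lambda-\lambda)\,ds.\tag{S7}$$
By (I4), observed events have conditional subdensity $S^CS^T\lambda$, and $\mathrm{pr}(Y\ge t\mid A,X)=S^C(t)S^T(t)$. Combining these facts with (S7) at $t=0$ gives
$$R_U:=E(\hat U\mid A,X)-g(A)=\int_0^\tau S^T(\hat G-\mathcal R)(\hat\lambda-\lambda)\Big(\frac{S^C}{\hat S^C}-1\Big)dt.\tag{S8}$$
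Equation (S7) also gives $\sup_t|\hat G-G|\le C\int_0^\tau|\hat\lambda-\lambda|\,dt$. As the event subdensity is bounded,
$$E\{(\hat U-U)^2\mid A,X\}\le C\int_0^\tau\{(\hat\lambda-\lambda)^2+(\hat S^C-S^C)^2\}\,dt.\tag{S9}$$

Next consider the weights. Put $R_w=\hat w-w+E_H\hat\phi$, so that $\|R_w\|_*\le3B$. Since $E_H\phi=0$,
$$\|\hat w-w\|_*\le\|R_w\|_*+E_H\|\hat\phi-\phi\|_*.\tag{S10}$$
Linearity in $v$ and Lemma 1(b), (c) give
$$\|\hat W-W\|_H\le CV(e_H+\|\hat w-w\|_*).\tag{S11}$$

By direct expansion, the conditional mean given $X$ of the $j$th summand of $\hat\varphi$, minus $\langle w,g\rangle$, equals
$$\langle R_w,\hat g\rangle+\big[\langle w,\hat g-g\rangle-E_H\{W(\hat g-g)\}\big]-E_H\{(\hat W-W)(\hat g-g)\}+E_H(\hat WR_U).$$
Every term vanishes at the true nuisance functions, so $E\varphi=\Psi$. In general, the first term has modulus at most $B\|R_w\|_*$, and the bracket at most $2B^2\beta$ by Lemma 1(a). The third term is bounded by Cauchy–Schwarz, (S10) and (S11). The fourth is bounded by (S8) and $|\hat W|\le BV$. Averaging over $j$ and applying Cauchy–Schwarz again proves (S5).

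Finally, the $j$th summand of $\hat\varphi-\varphi$ is
$$\langle\hat w-w+\hat\phi-\phi,\hat g\rangle+\langle w+\phi,\hat g-g\rangle+(\hat W-W)(\hat U-\hat g)+W(\hat U-U-\hat g+g).$$
When $\beta=0$, Lemma 1(a), (b) with $v=w+\phi$ bounds the second term by $CV\|\hat g-g\|_H$. The other terms are controlled by (S9)–(S11) and $\|R_w\|_*^2\le3B\|R_w\|_*$. Jensen's inequality over $j$, together with the envelope, gives (S6). ∎

By (S5), Cauchy–Schwarz and (U3), the conditional bias in each fold is $O_P(\delta_m)$. The conditional variance of the fold average is at most $CE(V^2)/m$. This proves (i).

For every $M$, (S6) gives
$$E(\hat\varphi-\varphi)^2\le CE\{V^21(V>M)\}+CM\,E(V\bar e^2).$$
If $\bar r=o(1)$, letting $m\to\infty$ and then $M\to\infty$ shows that the left side is $o_P(1)$. Chebyshev's inequality, applied conditionally in each fold, now yields
$$\hat\Psi-\Psi=m^{-1}\sum_i(\varphi_i-\Psi)+o_P(m^{-1/2})+O_P(\delta_m).$$
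Since $E\varphi^2<\infty$, the central limit theorem proves (ii).

The conditional Markov inequality gives $m^{-1}\sum_i(\hat\varphi_i-\varphi_i)^2=o_P(1)$. Thus $\hat\sigma$ differs by $o_P(1)$ from the sample standard deviation of the $\varphi_i$, which converges to $\sigma$. This proves (iii). ∎

### A.4 Proof of Theorem 2

Bound (3) follows from (S5) and $|\hat\varphi|\le CV(n)$. For nonrandom nuisance estimates with $E(e_\bullet^2)\le r_\bullet^2$, the same argument gives
$$E|\hat\Psi-\Psi|\le C\{\beta+V(n)\varepsilon_m\}.\tag{S12}$$

(i) Here $\beta=0$ and $V(n)\le Cn^d$. By (S5) and (S6),
$$m^{1/2}\Big(\hat\Psi-m^{-1}\sum_i\varphi_i\Big)=O_P\{n^d(\bar r+m^{1/2}\delta_m)\}=o_P(\sigma).$$
Also $|\varphi-\Psi|\le Cn^d=o(\sigma m^{1/2})$, so Lindeberg's condition holds. By Chebyshev's inequality, the sample variance of the $\varphi_i$ divided by $\sigma^2$ tends to one in probability. Replacing $\varphi_i$ by $\hat\varphi_i$ changes the sample standard deviation by $O_P(n^d\bar r)=o_P(\sigma)$.

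(ii) For each fixed $k$, $V(n)\varepsilon_m=O(n^k\varepsilon_m)\to0$. Lemma 2(b) and a diagonal choice of $k$ finish the proof.

(iii) The conditions imply $k_m\to\infty$ and $k_m=o(\Lambda_m)$. With $y=n/\Lambda_m\to\infty$, one has $n/k_m=y\log y$. Hence, for any fixed $\theta,C>0$,
$$k\sim\theta k_m\quad\text{implies}\quad k\log(Cn/k)\sim\theta\Lambda_m.\tag{S13}$$
Choose $\theta\in(0,1)$ with $\varrho^\theta\le\varrho_1$, and take $k=\lfloor\theta k_m\rfloor$. Lemma 2(a) gives $\beta=O(\varrho_1^{k_m})$ and
$$V(n)\varepsilon_m\le e^{-\{1-\theta+o(1)\}\Lambda_m}=o(\varrho^{k_m}).$$
Substitution in (3) completes the proof. ∎

### A.5 Proof of Theorem 3

The upper bounds follow from (S12), noting that $\Lambda_m\asymp\log m$. For $n\le c\log m$, use the weights of order $\infty$. It remains to prove the lower bounds.

**Treatment distribution.** Fix $p\in(\kappa,1-\kappa)$ with $p\ne\alpha$. For small $\chi>0$, let
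$$H_p(a)\propto p^{N\bar a}(1-p)^{N-N\bar a}\exp(-\chi N|\bar a-p|).$$
Its unit-level log odds lie within $\chi$ of $\log\{p/(1-p)\}$, so (I3) holds with slack. The binomial mode is within one of $Np$. Comparison with that mode gives $\mathrm{pr}(N\bar A=s\mid N)\le e^{\chi(1-|s-Np|)}$. Therefore, given $N$,
$$\mathrm{pr}(|\bar A-p|>t)\le Ce^{-\chi Nt},\qquad\|\bar A-p\|_{L_s}\le Cs/N\quad(s\ge1).\tag{S14}$$
Below, $L_s$ norms are taken under $H_p$ and the distribution of $N$, and $Q$ is the Type B policy.

**Lemma 4.** Let $q=\max(2,2/c_0)$. There is $c_*>0$ such that the following hold for large $m$ and every real function $h(a,N)$ with $\|h\|_\omega\le1/8$ for all $N$.

(a) If $\|h\|_{L_2}\le c_*m^{-1/2}$, then $\mathfrak R_m\ge|E\langle Q,h\rangle|/4$.

(b) If $N\equiv n$ and $\|h\|_{L_q}\le c_*\varepsilon_m/3$, then $\mathfrak R_m\ge(|\langle Q,h\rangle|-\|h\|_{L_2})/4$.

*Proof.* Let each cluster have one covariate, uniform on $[0,1]$ and independent of $N$. All its units share an event time and a censoring time. Under allocation $a$, the event time is uniform on $[1/2,1]$ with probability $g(a)\in[1/4,3/4]$, and equals $2$ otherwise. On $[0,1]$ its hazard is at most $6$ and is Lipschitz in $g(a)$. Independently given $(A,X)$, the censoring time is $3$ with probability $s(A)$, and $1/4$ otherwise.

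Let $P_0$ have $(H,s,g)=(H_p,1/2,1/2)$, and let $\hat\eta$ be its nuisance functions. Le Cam's inequality is used as follows. If two sample distributions are at total variation distance $d_{\rm TV}$ and their targets differ by $\Delta$, then every estimator has mean absolute error at least $\Delta(1-d_{\rm TV})/2$ under one of them.

(a) Compare $P_0$ with $(H_p,1/2,1/2+h)$. For small $c_*$ the latter belongs to $\mathcal M(\hat\eta)$, because $r_T\ge m^{-1/2}$. The Kullback–Leibler divergence between the samples is at most $4m\|h\|_{L_2}^2$. For small $c_*$, Pinsker's inequality gives $d_{\rm TV}\le1/2$.

(b) Put $r=\max(r_H,r_C)$. If $r_Tr\le m^{-1/2}$, apply (a). Otherwise $\|h\|_{L_q}\le c_*r_Tr$. Let $t=c_1r_T$ for a small constant $c_1$. Let $h^\circ$ be $h$ truncated to $[-c_1t,c_1t]$, and set $u=(h^\circ-E_{H_p}h^\circ)/t$. Then
$$E_{H_p}u=0,\qquad|u|\le2c_1,\qquad\|u\|_{L_2}\le c_*r/c_1.$$

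Divide the covariate range into $M$ equal cells, and let $\zeta(X)$ be an independent fair sign on each cell. Define $P_\zeta$ by
$$(H,s,g)=\begin{cases}\big(H_p(1+\zeta u),\ 1/2,\ 1/2+\zeta t\big),&r=r_H,\\ \big(H_p,\ (1+\zeta u)/2,\ 1/2+\zeta t\big),&\text{otherwise.}\end{cases}$$
In the first case, $\pi_l(a)$ changes by at most $C\{|u(a)|+|u(a^{\{l\}})|\}$. Thus (I3) holds for small $c_1$, and $e_H\le C\|u\|_{L_2}$ by (S2). In the second case, (I5) holds and $e_C\le\|u\|_{L_2}$. In both cases $e_T\le Ct$.

Choose $c_1$ small, and then $c_*\le c_1^2$ small. Every $P_\zeta$ then belongs to $\mathcal M(\hat\eta)$. So does the distribution $P_h$ with
$$(H,s,g)=(H_p,\ 1/2,\ 1/2+h-E_{H_p}h^\circ).$$

Averaging one cluster's distribution over its sign gives $(H_p,1/2,1/2+tu)$, since $E_\zeta\{(1+\zeta u)(1/2+\zeta t)\}=1/2+tu$. This agrees with $P_h$ except where $|h|>c_1t$. By Markov's inequality, that event has probability at most $r^q\le m^{-2}$. Clusters in distinct cells have independent signs. Hence the mixture of the $P_\zeta^m$ is within $m^{-1}+m^2/M$ of $P_h^m$ in total variation.

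Finally, $E_\zeta|\Psi(P_\zeta)-1/2|\le M^{-1/2}$, whereas $|\Psi(P_h)-1/2|\ge|\langle Q,h\rangle|-\|h\|_{L_2}$. Apply Le Cam's inequality to the mixture, with target $1/2$, and let $M\to\infty$. ∎

**Proof of (i).** As $N\to\infty$, $\langle Q,(\bar a-p)^d\rangle\to(\alpha-p)^d$. This quantity therefore has constant sign and modulus at least $c$ for $N\ge n_0$. For fixed large $n_1$, put $K=E\{N^{2d}1(n_0\le N\le n_1)\}$ and
$$h=c(mK)^{-1/2}N^{2d}\,1(n_0\le N\le n_1)\,(\bar a-p)^d.$$
By (1) and (S14), Lemma 4(a) applies for large $m$, with $c$ independent of $n_1$. It gives $\liminf m^{1/2}\mathfrak R_m\ge cK^{1/2}$. Now let $n_1\to\infty$. For each $n_1$, the perturbation is uniformly $O(m^{-1/2})$ and affects only bounded cluster sizes, so its weighted errors in (U3) are also $O(m^{-1/2})$.

**Proof of (ii).** Take $h=c\min(1,n^d\varepsilon_m)(\bar a-p)^d$. By (1) and (S14), Lemma 4(b) applies. Since $\|h\|_{L_2}=O(n^{-d})|\langle Q,h\rangle|$, the lower bound follows.

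**Proof of (iii).** Suppose $n\ge m^{c_2}$ along a subsequence, for some $c_2>0$. Choose an integer $d>1/(2c_2)$, and take $h=(\bar a-p)^d/(8\omega_d)$. By (1), (S14) and Lemma 4(a), $\mathfrak R_m$ stays away from zero along that subsequence.

Now suppose (2) fails, so that $\sum_s1/\xi_s<\infty$ in the notation of Section A.2. Extend $\|\cdot\|_\omega$ to complex functions. Bound (1) still holds, and the norm of a real function is unchanged. For $|\xi|\le\xi_s$, expand
$$e^{i\xi\bar a}=e^{-x_s}\sum_{l\ge0}(x_s+i\xi\bar a)^l/l!.$$
Here $|x_s+i\xi|\le x_s+s/2$, $\Gamma(l)\le s(1+l/x_s)$ and $s/x_s\le1/x_1$. Thus (1) gives, uniformly in $n$,
$$\|e^{i\xi\bar a}\|_\omega\le\exp\{s-x_s+(x_s+s/2)e^{s/x_s}\}\le e^{C_1s}.\tag{S15}$$

Next use the classical infinite convolution construction (cf. Hörmander, 1990, Theorem 1.3.5). Let $f$ be the density of $\sum_{s\ge s_0}e^{C_1}Z_s/\xi_s$, where the $Z_s$ are independent and uniform on $[-1,1]$. Its support is arbitrarily short when $s_0$ is large. Its Fourier transform $f^\wedge$ has modulus at most $\prod_{s\ge s_0}\min(1,e^{-C_1}\xi_s/|\xi|)$.

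Suppose $s>s_0$ and $\xi_s\le|\xi|\le\xi_{s+1}$. The first two factors contribute at most $C\xi^{-2}$, and each later factor up to index $s$ contributes at most $e^{-C_1}$. Hence $|f^\wedge(\xi)|\le C\xi^{-2}e^{-C_1s}$. By (S15),
$$\int|f^\wedge(\xi)|\,\|e^{i\xi\bar a}\|_\omega\,d\xi\le C.$$
Fourier inversion shows that $f$ is continuous and $\|f(\bar a)\|_\omega\le C$. The same holds for every translate of $f$.

Choose $s_0$ and a translate such that $f(\alpha)>0$ and $f$ vanishes near $p$. For $h=cf(\bar a)$, (S14) gives $\|h\|_{L_2}\le Ce^{-cn}$, while $\langle Q,h\rangle$ has a positive limit. Lemma 4(a) applies once $n\ge C\log m$.

**Proof of (iv).** For $t<1$ close to one, define
$$\Phi_0(z)=\psi^{-1}\{1/2+t(z-1/2)\},\qquad\Phi(z)=\frac{\Phi_0(z)-\Phi_0(p)}{1-\Phi_0(p)\Phi_0(z)}.$$
For some $\gamma'>\gamma$, the function $\Phi$ is analytic and bounded by one near the closure of $\mathcal E_{\gamma'}$. It is real on $[0,1]$, where $|\Phi(x)|\le C|x-p|$. Moreover $\Phi(1)\to\varrho$ as $t\to1$ and $p\to0$. Fix $t$ and $p<1/4$ with $\Phi(1)>\varrho_1$, and let $\kappa<p$.

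For $z\in\partial\mathcal E_{\gamma'}$, put $u_1=|z|/z$, $u_0=|1-z|/(1-z)$ and $\ell_z(x)=u_1x+u_0(1-x)$. Then $\ell_z(z)=e^{\gamma'}$, so
$$\frac1{z-\bar a}=\frac{u_1-u_0}{e^{\gamma'}-\ell_z(\bar a)}=(u_1-u_0)\sum_{s\ge0}e^{-\gamma'(s+1)}\ell_z(\bar a)^s.$$
By (1), this function has norm at most $2\sum_se^{-(\gamma'-\gamma)s}$. Cauchy's integral formula therefore gives $\|\Phi(\bar a)^k\|_\omega\le C$, uniformly in $k$ and $n$.

Choose $\theta>1$ with $\Phi(1)^\theta>\varrho_1$. Take $k=\lceil\theta k_m\rceil$ and $h=c\,\Phi(\bar a)^k$. By (S14) and (S13),
$$\|h\|_{L_q}\le(Ck/n)^k=e^{-\{\theta+o(1)\}\Lambda_m}=o(\varepsilon_m).$$
Since $\alpha=1$, $\langle Q,h\rangle=c\,\Phi(1)^k$. This is of larger order than $\varrho_1^{k_m}$, and of larger order than $\varepsilon_m$ because $k_m=o(\Lambda_m)$. Lemma 4(b) completes the proof. ∎

## B Details on examples

The map $v\mapsto1(a_j=a^*)v_{[-j]}(a_{-j})$ does not increase $\|\cdot\|_*$. Direct, spillover and overall effects are built from this map and differences, so it suffices to consider $w_j=Q$.

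**Type B policy.** The weight is known, so $e_w=e_\phi=0$.

**Cluster incremental propensity score policy.** Treatments are conditionally independent, and $Q$ multiplies each unit's treatment odds by a fixed constant. Then $\phi=\sum_l(A_l-\pi_l)\,\partial Q/\partial\pi_l$. The marginal $Q_{[D]}$ depends only on $(\pi_l)_{l\in D}$, and its first and second partial derivatives have bounded $\ell_1$ norm. With $e_\pi=\max_l|\hat\pi_l-\pi_l|$, Taylor's theorem gives
$$\|\phi_{[D]}\|_1\le C|D|,\qquad\|(\hat\phi-\phi)_{[D]}\|_1\le C|D|^2e_\pi,\qquad\|(\hat Q-Q+E_H\hat\phi)_{[D]}\|_1\le C|D|^2e_\pi^2.$$
For finite order or regular sequences, $\sup_ss^2/\omega_s<\infty$. Hence the policy bounds in (U1) hold, and $e_H+e_\phi+e_w\le Ce_\pi$.

**Treated proportion bound policy.** Let $p_\rho=\mathrm{pr}(\bar A\ge\rho\mid X)$ and $Q(a)=1(\bar a\ge\rho)H(a)/p_\rho$. Then
$$\phi(A;a)=\frac{1(\bar A\ge\rho)}{p_\rho}\{1(A=a)-Q(a)\},\qquad\hat Q-Q+E_H\hat\phi=(1-p_\rho/\hat p_\rho)(\hat Q-Q).$$
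If $p_\rho$ and $\hat p_\rho$ are bounded below, the policy bounds in (U1) hold, and $e_\phi+e_w\le C(|\hat p_\rho-p_\rho|+\|\hat Q-Q\|_*)$.

**Subcritical contact graph.** Suppose that, given $X$, directed contacts occur independently with probabilities at most $R_0/N$, where $R_0<1$. Let $\mathcal D_j$ contain $j$ and all units with a contact path to $j$. If $|\mathcal D_j|>s$, exploring the first $s$ units reveals at least $s$ contacts in at most $sN$ trials. Chernoff's inequality gives
$$\mathrm{pr}(|\mathcal D_j|>s\mid X)\le\exp\{-s(R_0-1-\log R_0)\}.$$
Example 2 therefore applies for every $\gamma<R_0-1-\log R_0$, uniformly in $N$.
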